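# Replicability and Differential Privacy Are Equivalent Under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm is *adversarially replicable* if two runs that share their coins, but read independent samples from the same time-varying distributions, are likely to publish identical outputs at all times. Replicability and differential privacy are known to be equivalent for one-shot problems on i.i.d. data. Ahmadi, Bhandari and Blum asked how such results extend to the adversarial online setting.

We show that the equivalence holds there, and we determine its cost. A task with $m$ releases that is privately solvable with $s$ samples per release is $\rho$-replicably solvable with $O(m^2s^2/\rho^2)$ samples per release. This is optimal up to logarithmic factors. The converse costs a factor $O(\log(m/\delta)/\varepsilon)$.

Using concurrent batches of different sizes, we also show that the optimal error of replicable continual summation of $n$ vectors in $[0,1]^d$ is $\Theta(\min\{n,(n\sqrt d/\rho)^{2/3}\})$. For continual selection the optimal error is $\tilde\Theta(\min\{n,n^{3/4}/\sqrt\rho\})$. Finally, we give an adversarially replicable $(1+\eta)$-approximation for clustering, with additive error polylogarithmic in $n$.

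## 1 Introduction

Replicability, defined by Impagliazzo et al. (2022) and in a related form by Ghazi et al. (2021), asks that repeating an analysis on fresh data, with the same random coins, return exactly the same answer with probability $1-\rho$. Its basic structural theorem is an equivalence with differential privacy (Ghazi et al., 2021; Bun et al., 2023; Kalavasis et al., 2023). A replicable algorithm can be made private at little cost. A private algorithm that uses $s$ samples can be made replicable with $\tilde O(s^2/\rho^2)$ samples, and the square is necessary.

Many algorithms report repeatedly while the population behind their data changes. Privacy in this situation has been studied since Dwork et al. (2010) and Chan et al. (2011). The corresponding notion of replicability is due to Ahmadi et al. (2025): an adversary fixes a separate distribution for every item, and the entire sequence of outputs must replicate. They point out that the equivalence with privacy, and the known replicable algorithms for problems such as clustering, are confined to i.i.d. data. They leave the adversarial versions open.

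The one-shot proof draws the output by correlated sampling. An online algorithm cannot do this for its whole transcript, since it must commit to each output before it sees the remaining data. Every release is therefore a new opportunity for the two runs to separate.

Ahmadi et al. limit these opportunities by acting once per batch of $B$ items and rounding cumulative sums to a random grid. Applied to a running sum of $n$ bits, this method has error $B$ from the unfinished batch and about $n^{3/2}/(\rho B)$ from rounding. The best choice of $B$ gives $n^{3/4}/\sqrt\rho$. Rounding each batch separately gives the same bound, because the rounding errors then accumulate.

Tenenbaum et al. (2023) met this conflict between *intra-batch* and *inter-batch* error in the shuffle model of privacy. They resolved it by keeping batches of several sizes open concurrently. Their lower bound uses inputs that force a reaction within every short window, and conditions on the past to expose a fresh instance. We carry both ideas over to replicability.

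### 1.1 Our contributions

- **An online equivalence.** We give black-box transformations in both directions for arbitrary continual tasks with countable outputs, including tasks with partial feedback. With $m$ releases, $s$ private samples per release become $O(m^2s^2/\rho^2)$ replicable ones (Corollary 3.3). A union bound over the releases would give $m^3$. The reverse transformation is Theorem 3.4.

- **An algorithm for summation.** Concurrent batches give error $O((n\sqrt d/\rho)^{2/3})$ at all times, with probability one (Theorem 3.5). This lowers the exponent $3/4$ of the single-batch method to $2/3$.

- **Matching lower bounds.** The summation error is optimal up to a constant, jointly in $n$, $d$ and $\rho$ (Theorem 4.4). The overhead $m^2s^2/\rho^2$ is optimal up to logarithms, jointly in $m$, $s$ and $\rho$ (Corollary 4.3). These bounds hold for all algorithms.

- **Selection and clustering.** Tracking the best of polynomially many options has optimal error $\tilde\Theta(\min\{n,n^{3/4}/\sqrt\rho\})$ (Theorem 5.1). Allowing a factor $1+\eta$ makes the additive error polylogarithmic. This yields adversarially replicable $k$-means and $k$-median (Corollary 5.3).

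The main text explains the arguments, and the appendices contain the full proofs.

### 1.2 Further related work

Hopkins et al. (2024) relate replicable mean estimation to isoperimetry and prove one-shot lower bounds. Banihashem et al. (2026) show that composing $m$ replicable algorithms costs a factor $\tilde O(m)$ when the problems are known in advance, and $\Omega(m^2)$ when they are chosen adaptively. Our lower bounds show a similar accumulation against an oblivious adversary. Jain et al. (2023) prove that continual selection is much harder than counting under privacy, and our bound for selection borrows their way of embedding queries in a stream. Li et al. (2026) study private continual release with relative error. Esfandiari et al. (2023) give replicable clustering algorithms for i.i.d. data.

Several of our tools have precedents. Lemma 3.1 is a Hellinger analogue of the adapted Pinsker inequality of Beiglböck and Zona (2025). Theorem 3.4 combines the voting reduction of Ghazi et al. (2021) and Bun et al. (2023) with a sparse-vector stability test, as in Bassily et al. (2018). The noise density in Algorithm 1 is that of Kindler et al. (2008). The rotation argument in Lemma 4.1 is from Kindler and O'Donnell (2012). The resampling rule in Theorem 5.2 is a variant of the shrinking dartboard of Geulen et al. (2010).

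## 2 Background and preliminaries

### 2.1 Continual tasks

A stream $x=(x_1,\dots,x_n)$ arrives in $m$ *periods* of $s$ items each, so $n=ms$. After period $j$ the algorithm publishes $y_j\in\mathcal Y$. Of an item $x_t$ in period $j$ it observes $\phi(x_t,y_{<j})$, for a fixed feedback map $\phi$. This allows bandit-type feedback. In all our concrete problems the whole item is observed. We write $A(x;r)=(y_1,\dots,y_m)$ for the *transcript* on coins $r$. All maps are assumed measurable.

**Definition 2.1.** A *task* is a family of sequences $D=(D_1,\dots,D_m)$ of distributions, with a set $\mathrm{Good}(D)\subseteq\mathcal Y^m$ for each. An algorithm *solves it with $s$ samples and failure $\beta$* if, for every $D$ in the family, its transcript lies in $\mathrm{Good}(D)$ with probability at least $1-\beta$ when the items of period $j$ are drawn independently from $D_j$.

### 2.2 Privacy and replicability

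An algorithm $M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for every set $E$ of transcripts and all streams $x,x'$ that differ in one item.

**Definition 2.2** (Ahmadi et al., 2025). An algorithm $A$ is *(adversarially) $\rho$-replicable* if $\Pr[A(x;r)\ne A(x';r)]\le\rho$ whenever $x,x'$ are drawn independently from the same product distribution. The $n$ factors of this distribution are arbitrary.

### 2.3 Correlated sampling

The Hellinger distance between densities is defined by $h^2(p,q)=1-\int\sqrt{pq}=\frac12\|\sqrt p-\sqrt q\|_2^2$. It satisfies $\mathrm{TV}\le\sqrt2\,h$.

On a countable set, or on $\mathbb R^d$, there is a random map $\mathrm{CS}$ from densities to points such that $\mathrm{CS}(p)\sim p$ and
$$\Pr[\mathrm{CS}(p)\ne\mathrm{CS}(q)]\le2\,\mathrm{TV}(p,q)\tag{1}$$
(see Angel and Spinka, 2019). To construct it, take a unit-intensity Poisson process of triples $(z,u,t)$ with $u,t>0$. Among the triples with $u<p(z)$, return the $z$ of the one with least $t$.

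## 3 Replicability under continual observation

In Sections 3.1 and 3.2, $\mathcal Y$ is countable.

### 3.1 From privacy to replicability

Let $P$ be the law of $M(x)$. For a prefix $u$, let $P(u)$ be its probability, and let $P_u$ be the conditional law of the next output. Define $M^\circ$ as follows: having published $u$, it publishes $\mathrm{CS}(P_u)$, using fresh coins in each period.

The law $P_u$ depends only on the observations produced so far under the outputs $u$. Thus $M^\circ$ is an online algorithm. Its transcript has the same law as that of $M$ on every stream.

The squared Hellinger distances of the individual steps telescope. As a result, committing to the outputs one at a time loses only a factor $\sqrt m$.

**Lemma 3.1.** *If $M(x)\sim P$ and $M(x')\sim Q$, then*
$$\Pr_r[M^\circ(x;r)\ne M^\circ(x';r)]\le2\sum_{j=1}^m\sum_{u\in\mathcal Y^{j-1}}\min\{P(u),Q(u)\}\,\mathrm{TV}(P_u,Q_u)\le\sqrt{8m}\;h(P,Q).$$

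Privacy bounds $h$ on neighboring streams, and the Efron–Stein inequality extends the bound to independent streams.

**Theorem 3.2.** *If $M$ is $(\varepsilon,\delta)$-DP, then $M^\circ$ is $\sqrt{mn(\varepsilon^2+8\delta)}$-replicable.*

**Corollary 3.3.** *Let $\rho\in(0,1)$. Suppose a $(1,\delta)$-DP algorithm solves a task with $s$ samples and failure $\beta$, where $\delta\le\rho^2/(16m^2s)$. Then a $\rho$-replicable algorithm solves it with $\lceil8m^2s^2/\rho^2\rceil$ samples and failure $\beta$.*

### 3.2 From replicability to privacy

We run several copies of the replicable algorithm on disjoint data with common coins, and publish their output as long as a large majority agrees. Replicability concerns the whole transcript, so we can stop at the first loss of agreement. Privacy is then spent on a single stopping time.

**Theorem 3.4.** *Suppose a $\rho$-replicable algorithm solves a task with $s$ samples and failure $\beta$. For all $\varepsilon,\delta\in(0,1]$, an $(\varepsilon,\delta)$-DP algorithm solves it with $s\lceil\frac{80}{\varepsilon}\ln\frac{4(m+1)}\delta\rceil$ samples and failure $\beta+5\rho+\delta$.*

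For $\delta\le\varepsilon$, a factor $\Omega(1/\varepsilon)$ is needed even to distinguish two point masses.

### 3.3 Summation with concurrent batches

Now $x_t\in[0,1]^d$, and after every item we must estimate $S_t=\sum_{l\le t}x_l$ in the $\ell_\infty$ norm. We use the layout of Tenenbaum et al. (2023), with one open batch at each level of a tree. Each shuffler is replaced by a replicable rounding.

Doubling the batch size halves the number of batches, but increases the fluctuation of a batch sum only by $\sqrt2$. We can therefore round the larger batches *more finely*. Both the error and the probability of disagreement then form geometric series over the levels.

> **Algorithm 1: Concurrent rounding**
>
> **Tree.** Let $B=\lceil(14n\sqrt d/\rho)^{2/3}\rceil$. Level $i\ge0$ divides time into consecutive batches of size $2^iB$.
>
> **Noise.** Let $g_i=2^{-i/4}B$. Let $\nu_i$ be the density $\prod_{c=1}^d g_i^{-1}\cos^2(\pi z_c/(2g_i))$ on $[-g_i,g_i]^d$.
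>
> **Processing.** At time $t$:
> 1. Add $x_t$ to the open batch of every level.
> 2. For each batch $v$ that ends at $t$, with level $i$ and sum $S_v$, set $R_v=\mathrm{CS}(\nu_i(\cdot-S_v))$, using coins reserved for $v$.
> 3. Publish $\hat S_t=\sum_{v\in V_t^\star}R_v$, where $V_t^\star$ is the set of maximal completed batches.

**Theorem 3.5.** *Algorithm 1 is $\rho$-replicable. On every stream, with probability one, $\|\hat S_t-S_t\|_\infty\le8B$ for all $t$.*

For $d=1$, step 2 can instead round $S_v$ to a randomly shifted grid of spacing $2g_i$. The algorithm is then efficient and stores $O(\log n)$ numbers.

## 4 Lower bounds

We cut time into windows and give each window a fresh random mean. An algorithm whose error is much smaller than the window length must reveal this mean before the next window starts. The windows play the role of the runs of repeated bits in the hard distribution of Tenenbaum et al. (2023).

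We first bound the cost of one forced reaction. An accurate estimator divides its samples into cells of measure $2^{-\Omega(d)}$. In a Gaussian representation, a rotation by an angle of order $1/\sqrt d$ is likely to leave such a cell. Resampling $s$ items is a rotation by an angle of order $1/\sqrt s$, so about $\sqrt{s/d}$ resamplings suffice to change the estimate.

Fix $\gamma=2^{-29}$; we do not optimize constants. Let $\mathrm{Ber}(p)$ denote the product distribution on $\{0,1\}^d$ with mean $p$.

**Lemma 4.1.** *Let $p$ be uniform in $[0,1]^d$. Given $p$, let $X,X'$ be independent samples of size $s$ from $\mathrm{Ber}(p)$. If a function $f$ satisfies $\Pr[\|f(X)-p\|_\infty\le\gamma]\ge\frac12$, then for every function $f'$,*
$$\Pr[f(X)\ne f'(X')]\ge\tfrac1{24}\min\{1,\sqrt{d/s}\}.$$

We allow $f\ne f'$ because two runs with equal transcripts may have different internal states. Conditioning on both pasts, and summing over the window of the first disagreement, gives the following.

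**Theorem 4.2.** *Let $\rho\le1/50$, and let period $j$ consist of $s$ samples from $\mathrm{Ber}(p_j)$. Suppose a $\rho$-replicable algorithm satisfies $\Pr[\|y_j-p_j\|_\infty\le\gamma]\ge4/5$ for all $p_1,\dots,p_m$ and all $j$. Then $s\ge m^2d/(48\rho)^2$.*

**Corollary 4.3.** *For all $m,d$ and $\rho\le1/50$, some task with $m$ periods satisfies the hypothesis of Corollary 3.3 with $\beta=1/5$ and $s=O(\sqrt d\log(md/\rho))$, while every $\rho$-replicable algorithm with failure $1/5$ needs $\Omega(m^2d/\rho^2)$ samples.*

**Theorem 4.4.** *Let $\rho\le1/50$ and let $n$ exceed an absolute constant. Suppose a $\rho$-replicable algorithm satisfies $\Pr[\|\hat S_t-S_t\|_\infty\le\alpha]\ge0.95$ for every stream over $\{0,1\}^d$ and every $t$. Then $\alpha=\Omega(\min\{n,(n\sqrt d/\rho)^{2/3}\})$.*

Publishing zero has error at most $n$. Hence Theorems 3.5 and 4.4 determine the optimal error up to a constant.

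## 5 Selection and clustering

In *continual selection*, the item $x_t\in[0,1]^N$ lists the losses of $N$ options. After each item we publish an option $y_t$, whose error is $S_t(y_t)-\min_iS_t(i)$.

Theorem 3.2 again gives the optimal rate. For the lower bound, the second half of the stream asks about randomly chosen coordinates of the first half. A random coordinate has almost no influence on whether the earlier answers replicate, so each question adds a new chance of disagreement.

**Theorem 5.1.** *For $\rho,\beta\in(0,1)$ there is a $\rho$-replicable selection algorithm that, on every stream, has error $n^{3/4}\rho^{-1/2}\,\mathrm{polylog}(Nn/(\beta\rho))$ at all times with probability at least $1-\beta$.*

*Conversely, let $\rho\le1/50$, let $n$ exceed an absolute constant, and let $N\ge n$. If a $\rho$-replicable algorithm has error at most $\alpha$ with probability at least $0.95$ for every stream and every time, then $\alpha=\Omega(\min\{n,n^{3/4}/\sqrt\rho\})$.*

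With a multiplicative slack, the output needs to change only polylogarithmically often. The first inequality of Lemma 3.1 takes advantage of this.

**Theorem 5.2.** *Let $\eta,\rho,\beta\in(0,1)$ and $\Lambda=\ln(16Nn/(\beta\rho))$. There is a $\rho$-replicable algorithm such that on every stream, with probability at least $1-\beta$, for all $t$,*
$$S_t(y_t)\le(1+\eta)\min_iS_t(i)+O\!\left(\frac{\Lambda^5\log^2(2n)}{\eta^3\rho^2}\right).$$

**Corollary 5.3.** *Consider $k$-means or $k$-median on a stream of $n$ points from a ball of diameter one in $\mathbb R^d$. There is a $\rho$-replicable algorithm that, with probability at least $1-\beta$, publishes at every time $t$ a set of $k$ centers whose cost on the first $t$ points is at most*
$$(1+\eta)\,\mathrm{OPT}_t+\frac{(kd)^5}{\eta^3\rho^2}\,\mathrm{polylog}\frac n{\beta\rho}.$$

## 6 Concluding remarks

Privacy and replicability remain equivalent when the data change over time and the outputs are irrevocable. The worst-case price of passing from privacy to replicability is $\tilde\Theta(m^2s^2/\rho^2)$ samples per release. For summation, concurrent batches attain the optimal error up to a constant.

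Our results concern samples and error. The algorithm $M^\circ$ need not be efficient, and our clustering algorithm enumerates $n^{O(kd)}$ candidate solutions. We do not claim that its dependence on $k$, $d$ and $\eta$ is optimal. Efficient clustering with a comparable guarantee is a natural next question.

## References

- Ahmadi, Bhandari and Blum. Replicable online learning. NeurIPS 2025. arXiv:2411.13730.
- Angel and Spinka. Pairwise optimal coupling of multiple random variables. Preprint, 2019.
- Balle, Barthe and Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. NeurIPS 2018.
- Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi. Replicable composition. Preprint, 2026.
- Bassily, Thakkar and Thakurta. Model-agnostic private learning. NeurIPS 2018.
- Beiglböck and Zona. Pinsker's inequality for adapted total variation. Preprint, 2025.
- Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar and Sorrell. Stability is stable. STOC 2023.
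- Chan, Shi and Song. Private and continual release of statistics. ACM TISSEC, 2011.
- Dwork, Naor, Pitassi and Rothblum. Differential privacy under continual observation. STOC 2010.
- Dwork and Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- Esfandiari, Karbasi, Mirrokni, Velegkas and Zhou. Replicable clustering. NeurIPS 2023.
- Geulen, Vöcking and Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT 2010.
- Ghazi, Kumar and Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
- Hopkins, Impagliazzo, Kane, Liu and Ye. Replicability in high dimensional statistics. FOCS 2024.
- Impagliazzo, Lei, Pitassi and Sorrell. Reproducibility in learning. STOC 2022.
- Jain, Raskhodnikova, Sivakumar and Smith. The price of differential privacy under continual observation. ICML 2023.
- Kairouz, Oh and Viswanath. The composition theorem for differential privacy. ICML 2015.
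- Kalavasis, Karbasi, Moran and Velegkas. Statistical indistinguishability of learning algorithms. ICML 2023.
- Kindler and O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC 2012.
- Kindler, O'Donnell, Rao and Wigderson. Spherical cubes and rounding in high dimensions. FOCS 2008.
- Li, Wang and Ye. Differentially private continual release with relative error. arXiv:2608.20230, 2026.
- Tenenbaum, Kaplan, Mansour and Stemmer. Concurrent shuffle differential privacy under continual observation. ICML 2023.

## A Missing proofs from Section 3

**Proof of Lemma 3.1.** The probability that both runs begin with $u$ is at most $\omega(u):=\min\{P(u),Q(u)\}$. Given this event, the next coins are fresh, so (1) gives the first inequality. Prefixes with $\omega(u)=0$ are omitted throughout.

Let $a_j=\sum_{u\in\mathcal Y^j}\sqrt{P(u)Q(u)}$. Then $a_0=1$, $a_m=1-h^2(P,Q)$, and
$$a_{j-1}-a_j=\sum_{u\in\mathcal Y^{j-1}}\sqrt{P(u)Q(u)}\;h^2(P_u,Q_u).$$
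Since $\omega(u)\le\sqrt{P(u)Q(u)}$, we get $\sum_{j,u}\omega(u)h^2(P_u,Q_u)\le h^2(P,Q)$. Also $\sum_{j,u}\omega(u)\le m$. The second inequality now follows from $\mathrm{TV}\le\sqrt2h$ and Cauchy–Schwarz. ∎

**Proof of Theorem 3.2.** Any two $(\varepsilon,\delta)$-indistinguishable laws are obtained by a common post-processing from the four-point laws
$$\Big(\delta,\tfrac{(1-\delta)e^\varepsilon}{1+e^\varepsilon},\tfrac{1-\delta}{1+e^\varepsilon},0\Big)\quad\text{and}\quad\Big(0,\tfrac{1-\delta}{1+e^\varepsilon},\tfrac{(1-\delta)e^\varepsilon}{1+e^\varepsilon},\delta\Big)$$
(Kairouz et al., 2015). Post-processing does not increase $h$. So on neighboring streams,
$$h^2\le1-\frac{1-\delta}{\cosh(\varepsilon/2)}\le\frac{\varepsilon^2}8+\delta.$$

Let $x,x'$ be independent draws from a product distribution, and let $x^{(t)}$ be $x$ with $x_t$ replaced by $x'_t$. For a transcript $y$, put $F_y(x)=\sqrt{\Pr[M(x)=y]}$. By the Efron–Stein inequality,
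$$\mathbb E(F_y(x)-F_y(x'))^2=2\operatorname{Var}F_y\le\sum_{t=1}^n\mathbb E(F_y(x)-F_y(x^{(t)}))^2.$$
Summing over $y$ gives $\mathbb E\,h^2(M(x),M(x'))\le n(\varepsilon^2/8+\delta)$. Lemma 3.1 and Jensen's inequality finish the proof. ∎

**Proof of Corollary 3.3.** Let $s'=\lceil8m^2s^2/\rho^2\rceil$. In each period, pass $s$ of the $s'$ items, sampled without replacement, to the private algorithm. This preserves correctness.

Sampling a fraction $q$ without replacement turns $(1,\delta)$-DP into $(\ln(1+q(e-1)),q\delta)$-DP (Balle et al., 2018). Apply this to the period containing the changed item, after fixing the sampling in the other periods. The new algorithm is $(2s/s',\delta s/s')$-DP. By Theorem 3.2 with $n=ms'$, it has a version whose squared replicability parameter is at most $4m^2s^2/s'+8m^2s\delta\le\rho^2$. ∎

**Proof of Theorem 3.4.** Let $A$ be the replicable algorithm and let $K=\lceil\frac{80}\varepsilon\ln\frac{4(m+1)}\delta\rceil$. Split each period among $K$ copies of $A$ with common coins $r$. A copy is *live* while its outputs equal the published ones. Live copies receive the correct feedback, so they can be simulated.

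Draw independent $\xi_0\sim\mathrm{Lap}(2/\varepsilon)$ and $\xi_1,\dots,\xi_m\sim\mathrm{Lap}(4/\varepsilon)$. In period $j$, find the most common proposal among the live copies. If its count plus $\xi_j$ exceeds $0.7K+\xi_0$, publish it. Otherwise stop, and publish a fixed default output from then on.

*An ideal test.* Fix $r$. Let $Y^i$ be the transcript that copy $i$ would produce if run alone on its items. Let $c_j$ be the largest number of the $Y^i$ that share a prefix of length $j$. Changing one item affects only one $Y^i$, so each $c_j$ has sensitivity one. Let $\tau$ be the first $j$ with $c_j+\xi_j\le0.7K+\xi_0$, or $m+1$ if there is none. This is the AboveThreshold mechanism, so $\tau$ is $\varepsilon$-DP (Dwork and Roth, 2014).

Let $G$ be the event that $|\xi_j|\le K/20$ for all $j\ge0$. Then $\Pr[\bar G]\le(m+1)e^{-\varepsilon K/80}\le\delta/4$. On $G$, the ideal test passes whenever $c_j>0.8K$, and it passes only if $c_j>0.6K\ge K/2+1$.

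We claim that on $G$ the real algorithm publishes the majority prefix of length $\tau-1$ and then stops. Suppose it has published the majority prefix of length $j-1$. If $c_j>K/2$, the majority prefix of length $j$ extends it, so the real count equals $c_j$. If $c_j\le K/2$, the real count is at most $K/2$ as well, and both tests fail. The claim follows by induction.

*Privacy.* Fix two neighboring streams. Let $\Psi(\tau)$ be the prefix of length $\tau-1$ shared by more than $K/2$ of the $K-1$ unaffected copies, padded with the default output. Define it arbitrarily if no such prefix exists. On $G$, the real transcript equals $\Psi(\tau)$ for either stream. The algorithm is therefore $(\varepsilon,(1+e^\varepsilon)\delta/4)$-DP for every $r$, and $1+e^\varepsilon\le4$.

*Correctness.* The expected number of $i$ with $Y^i\ne Y^1$ is at most $\rho K$. With probability at least $1-5\rho$, this number is below $K/5$. If $G$ also holds, the algorithm publishes $Y^1$, which is good with probability at least $1-\beta$. ∎

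**Proof of Theorem 3.5.** The batches in $V_t^\star$ partition the first $B\lfloor t/B\rfloor$ items, and there is at most one per level. The error is therefore at most $B+\sum_ig_i\le B+B/(1-2^{-1/4})\le8B$.

For replicability, let $\psi=\sqrt{\nu_i}$. This function is Lipschitz and compactly supported. Its partial derivatives are orthogonal in $L^2$, and each has norm $\pi/(2g_i)$. Hence, for every shift $\Delta$,
$$\mathrm{TV}(\nu_i,\nu_i(\cdot-\Delta))\le\|\psi-\psi(\cdot-\Delta)\|_2\le\|\langle\Delta,\nabla\psi\rangle\|_2=\frac{\pi\|\Delta\|_2}{2g_i}.$$
For a batch $v$ of level $i$, independence gives $\mathbb E\|S_v-S_v'\|_2^2\le d\,2^iB/2$. By (1) and a union bound, the probability that some $R_v$ differs between the runs is at most
$$\sum_{i\ge0}\frac n{2^iB}\cdot\frac{\pi\sqrt{d\,2^iB/2}}{2^{-i/4}B}=\frac{\pi}{\sqrt2\,(1-2^{-1/4})}\cdot\frac{n\sqrt d}{B^{3/2}}\le\frac{14n\sqrt d}{B^{3/2}}\le\rho.\qquad∎$$

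## B Missing proofs from Section 4

Let $T_\lambda$ be the Gaussian noise operator with correlation $\lambda\in[0,1]$. It is positive semidefinite. Nelson's hypercontractive inequality states that $\langle a,T_\lambda a\rangle\le\|a\|_{1+\lambda}^2$, with norms taken under the standard Gaussian measure.

**Proof of Lemma 4.1.** Draw $\mu\sim N(0,I_d)$, and then independent $G_1,\dots,G_s\sim N(\mu,I_d)$. Let $X$ record which coordinates of each $G_l$ are positive. The mean of these bits is $p=\Phi(\mu)$, where $\Phi$ is the Gaussian distribution function applied coordinatewise. This $p$ is uniform in $[0,1]^d$, as required. Generate $X'$ in the same way from the same $\mu$.

Let $Z=\bar G/\sqrt{1+1/s}$, where $\bar G$ is the average of the $G_l$, and define $Z'$ likewise. These are standard Gaussian vectors with correlation $s/(s+1)=:\cos\theta$. We have $\theta\le\pi/3$ and $\theta\ge\sin\theta\ge1/\sqrt{2s}$. The statistic $Z$ is sufficient for $\mu$. So, given $(Z,Z')$, the samples $X,X'$ are independent, and the law of each depends only on its own statistic.

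Let $\varphi_0=\pi/(4\sqrt d)$, $J=\lceil\varphi_0/\theta\rceil$ and $\varphi=J\theta$. Then
$$\varphi_0\le\varphi\le\max\{\theta,2\varphi_0\}\le\pi/2,\qquad J\le3\max\{1,\sqrt{s/d}\}.$$
For independent standard Gaussian vectors $U,V$, put $Z_l=U\cos l\theta+V\sin l\theta$ for $0\le l\le J$. Independently for each $l$, draw $(p_l,X_l)$ from the law of $(p,X)$ given $Z=Z_l$. Each pair $(X_l,X_{l+1})$ is distributed as $(X,X')$, so
$$\Pr[f(X_0)\ne f(X_J)]\le J\Pr[f(X)\ne f(X')].\tag2$$

For each of the finitely many values $y$ of $f$, define
$$a_y(z)=\Pr[f(X)=y,\ \|y-p\|_\infty\le\gamma\mid Z=z],\qquad b_y(z)=\Pr[f(X)=y\mid Z=z].$$
Since $p$ is uniform, $\mathbb Ea_y\le(2\gamma)^d=2^{-28d}$. Put $\lambda=\cos\varphi$. Then $\frac{1-\lambda}{1+\lambda}=\tan^2\frac\varphi2\ge\frac{\varphi_0^2}4\ge\frac1{7d}$. Using $0\le a_y\le1$ and hypercontractivity,
$$\sum_y\langle a_y,T_\lambda a_y\rangle\le\sum_y(\mathbb Ea_y)^{1+\frac{1-\lambda}{1+\lambda}}\le\frac1{16}.$$
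Also $\sum_y\langle b_y,T_\lambda b_y\rangle\le1$, so Cauchy–Schwarz gives $\sum_y\langle a_y,T_\lambda b_y\rangle\le1/4$.

This last sum is the probability that $f(X_0)$ is within $\gamma$ of $p_0$ and equals $f(X_J)$. By the hypothesis on $f$, the left side of (2) is thus at least $1/4$. Hence $\Pr[f(X)\ne f(X')]\ge\frac1{12}\min\{1,\sqrt{d/s}\}$.

Finally, let $X''$ be a third sample from $\mathrm{Ber}(p)$. If $f(X)\ne f(X'')$, then one of these values differs from $f'(X')$. Replacing the second $f$ by $f'$ therefore loses at most a factor two. ∎

**Proof of Theorem 4.2.** Draw $p_1,\dots,p_m$ independently and uniformly, and run the algorithm twice with common coins. The runs disagree with probability at most $\rho$.

Let $H_j$ consist of the coins and both streams before period $j$. It is independent of $p_j$ and of the two samples $X,X'$ of period $j$. Given $H_j$, the two outputs of period $j$ are fixed functions $f(X)$ and $f'(X')$.

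By Markov's inequality, $f$ violates the hypothesis of Lemma 4.1 with probability at most $2/5$ over $H_j$. Whether the runs have agreed so far is determined by $H_j$. So with probability at least $1-2/5-\rho\ge1/2$, they have agreed and the lemma applies.

The first disagreement thus occurs in period $j$ with probability at least $\frac1{48}\min\{1,\sqrt{d/s}\}$. These events are disjoint, so $\rho\ge\frac m{48}\min\{1,\sqrt{d/s}\}$. Since $\rho<1/48$, the minimum equals $\sqrt{d/s}$, and the claim follows. ∎

**Proof of Corollary 4.3.** The task is to publish rational vectors with $\|y_j-p_j\|_\infty\le\gamma$ for all $j$. Theorem 4.2 gives the lower bound.

For the private algorithm, set $\delta=\rho^2/(16m^2s)$. Add Gaussian noise of standard deviation $O(\sqrt{d\log(1/\delta)}/s)$ to each coordinate of each period's average, and round to a fine grid. An item affects one average, by at most $\sqrt d/s$ in $\ell_2$, so this is $(1,\delta)$-DP. Gaussian and Hoeffding tail bounds over the $md$ coordinates show that $s=O(\sqrt d\log(md/\rho))$ suffices. ∎

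**Proof of Theorem 4.4.** We may assume $d\le n$, since we can ignore coordinates and the claimed bound is already $\Omega(n)$ at $d=n$. Let $s=\lceil4\alpha/\gamma+2\gamma^{-2}\ln(20d)\rceil$.

Suppose $s\le n$, and let $m=\lfloor n/s\rfloor\ge n/(2s)$. On the inputs of Theorem 4.2, publish $y_j=(\hat S_{js}-\hat S_{(j-1)s})/s$, with $\hat S_0=0$. With probability at least $0.9$, this is within $\gamma/2$ of the average of period $j$. By Hoeffding's inequality, that average is within $\gamma/2$ of $p_j$ with probability at least $0.9$. Theorem 4.2 gives $s^3\ge n^2d/(96\rho)^2$.

In all cases, then, $s\ge L:=\min\{n,(n\sqrt d/(96\rho))^{2/3}\}$. We have $L\ge(n/2)^{2/3}$ and $s\le4\alpha/\gamma+O(\log n)$. For large $n$ this forces $\alpha=\Omega(L)$. ∎

## C Missing proofs from Section 5

**Proof of Theorem 5.1, upper bound.** Let $B=\lceil n^{3/4}/\sqrt\rho\rceil$ and $m=\lfloor n/B\rfloor$. If $m=0$, a constant output suffices. Otherwise set
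$$\varepsilon=\frac\rho{\sqrt{2mn}},\qquad\delta=\frac{\rho^2}{16mn},\qquad\varepsilon_0=\frac\varepsilon{\sqrt{8m\ln(1/\delta)}}.$$
At each multiple of $B$, choose an option with the $\varepsilon_0$-DP exponential mechanism. By advanced composition, these $m$ choices are $(\varepsilon,\delta)$-DP, and with probability at least $1-\beta$ they all have error at most $2\ln(Nm/\beta)/\varepsilon_0$ (Dwork and Roth, 2014). Here $1/\varepsilon_0\le4B\sqrt{\ln(1/\delta)}$.

Theorem 3.2 makes these choices $\rho$-replicable without changing their law. Start with a fixed option, and repeat the latest choice between releases. This adds at most $B$ to the error. ∎

**Proof of Theorem 5.1, lower bound.** Put $d=\lfloor n/2\rfloor$, $\lambda=\max\{\alpha,\sqrt{n\ln(200n)}\}$ and $a=3\lambda/d$. If $a>1/600$, then $\alpha=\Omega(n)$ for large $n$. So assume $a\le1/600$. Let $L=\lceil3\lambda\rceil$ and $m=\lfloor n/(4L)\rfloor\ge n/(32\lambda)$.

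*The stream.* Use $2d$ options $(i,b)\in[d]\times\{\pm1\}$. Any remaining options always have loss one. Draw $\mu$ uniformly from $[-a,a]^d$. For each of the first $d$ items, draw independent signs $z_1,\dots,z_d$ with means $\mu_1,\dots,\mu_d$, and give option $(i,b)$ the loss $(1-bz_i)/2$. We call these items the *sample*.

Next come $m$ phases, with independent uniform indices $i_1,\dots,i_m\in[d]$. In the first $L$ items of phase $j$, the two options $(i_j,\pm1)$ have loss zero and the others have loss one. The output at the end of these items is the *$j$-th answer*. In the next $L$ items the losses of the $2d$ options are complemented, which restores their differences. After the last phase, pad the stream with a fixed item.

Let $Z_i$ be the sum of the signs $z_i$ over the sample. For every $\mu$, Hoeffding's inequality gives $|Z_i-d\mu_i|\le\lambda$ for all $i$ with probability at least $0.99$. Suppose this holds and $\mu_{i_j}=ba$. Then $bZ_{i_j}\ge2\lambda$, and $|Z_i|\le4\lambda$ for all $i$. At the $j$-th answer, $(i_j,b)$ therefore beats every other option by at least $2\lambda>\alpha$. So whenever $\mu_{i_j}=ba$, the $j$-th answer is $(i_j,b)$ with probability at least $0.94$.

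*Agreement probabilities.* Fix the coins and the indices. Let $\kappa_j(\mu)$ be the probability that two independent samples lead to the same first $j$ answers. Then $1=\kappa_0\ge\kappa_1\ge\cdots$, and $\mathbb E[1-\kappa_m]\le\rho$.

The function $\kappa_j$ is the probability of an event on $2d\le n$ independent items. Its derivative in a unit direction is the covariance of this event with the score in that direction. The score has variance at most $n/(1-a^2)$, and the event has variance at most $1/4$. Hence $\|\nabla\kappa_j\|_2\le\sqrt n$.

*One phase.* Let $\ell$ be the segment across $[-a,a]^d$ through $\mu$ in direction $i_j$. Consider three conditions, with probabilities taken over the coins, the indices and $\mu$.

1. $\kappa_{j-1}(\mu)\ge0.95$. This fails with probability at most $20\rho\le0.4$.
2. The variation of $\kappa_{j-1}$ along $\ell$ is at most $0.05$. Since $\kappa_{j-1}$ does not depend on $i_j$, the expected variation is $2a\,\mathbb E|\partial_{i_j}\kappa_{j-1}|\le2a\sqrt{n/d}\le3a$. So this fails with probability at most $60a\le0.1$.
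3. At each endpoint $\mu_{i_j}=ba$ of $\ell$, the $j$-th answer is $(i_j,b)$ with probability at least $2/3$ over the sample. This fails with probability at most $2\cdot3\cdot0.06=0.36$.

All three hold with probability at least $0.1$. In that case $\kappa_{j-1}\ge0.9$ throughout $\ell$. By continuity, at some point of $\ell$ the $j$-th answer equals $(i_j,1)$ with probability exactly $1/2$, and there $\kappa_j\le1/2$. By the gradient bound, $\kappa_j\le0.7$ on a subsegment of length $0.2/\sqrt n$. Such a subsegment fits in $\ell$ because $a\ge0.2/\sqrt n$.

The difference $\kappa_{j-1}-\kappa_j$ is nonnegative, and its expectation equals the expectation of its average over $\ell$. Therefore
$$\mathbb E[\kappa_{j-1}-\kappa_j]\ge0.1\cdot0.2\cdot\frac{0.2}{2a\sqrt n}=\frac1{500a\sqrt n}.$$
Summing over $j$ gives $\rho\ge m/(500a\sqrt n)=\Omega(n^{3/2}/\lambda^2)$. So $\lambda=\Omega(n^{3/4}/\sqrt\rho)$, and for large $n$ this implies $\alpha=\lambda$. ∎

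**Proof of Theorem 5.2.** Set
$$\zeta=\frac\beta{16Nn},\quad q=\frac2\eta\ln\frac1\zeta,\quad R=6\big(1+q\log_2(1+n)\big),\quad\sigma=\frac\rho{96qR},\quad K=\frac3{\sigma^2}\ln\frac{8Nn}\rho.$$
Let $w_t(i)=(K+S_t(i))^{-q}$, $W_t=\sum_iw_t(i)$ and $p_t=w_t/W_t$. Define $M$ as follows. Start from $y_0=1$. At time $t$, if $y_{t-1}=i$, resample $y_t\sim p_t$ with probability $e_t(i)=\min\{1,\zeta/p_t(i)\}$, and otherwise keep $y_t=i$. Our algorithm is $M^\circ$.

*Accuracy.* An option that is kept has $p_t(y_t)>\zeta$. The probability that some resampled option violates this inequality is at most $nN\zeta\le\beta$. The inequality implies
$$K+S_t(y_t)\le\zeta^{-1/q}\big(K+\min_iS_t(i)\big),\qquad\text{where }\zeta^{-1/q}=e^{\eta/2}\le1+\eta.$$
The additive error is thus $\eta K$, which has the stated order.

*Number of resamplings.* The sequence $W_t$ is nonincreasing, and $W_1/W_n\le(1+n)^q$. So time splits into at most $R/6$ intervals $[a,b]$ with $W_b\ge W_a/2$. In such an interval, call $i$ *durable* if $w_b(i)\ge W_a/(8N)$.

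For every $t\in[a,b]$, the durable options have $p_t$-mass at least $(W_b-W_a/8)/W_a\ge3/8$. Each of them has $e_t(i)\le8N\zeta\le1/(2n)$. Hence each resampling is the last one in its interval with conditional probability at least $3/16$. On every stream, it follows that $\mathbb E\sum_te_t(y_{t-1})\le R$.

*Replicability.* By Bernstein's inequality, $K+S_t(i)$ is within a factor $1\pm\sigma$ of its mean, except with probability at most $2e^{-\sigma^2K/3}$. With probability at least $1-\rho/2$, this holds for all $t$ and $i$ in both runs. Fix two such streams.

Their values of $K+S_t(i)$ agree within a factor $e^{3\sigma}$. So their values of $p_t(i)$, and of $e_t(i)$, agree within a factor $e^{6q\sigma}$. The probability of moving from $i$ to $i'\ne i$ is $e_t(i)p_t(i')$. The two transition laws from $i$ are therefore at total variation distance at most $(e^{12q\sigma}-1)e_t(i)\le24q\sigma\,e_t(i)$. The first inequality of Lemma 3.1 bounds the probability of disagreement by $48q\sigma R=\rho/2$. ∎

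**Proof of Corollary 5.3.** The ball has a $(1/n)$-net of size at most $(1+n)^d$. Take the $k$-tuples of net points as options, so that $\ln N\le kd\ln(1+n)$. The loss of an option on a point is the distance, or squared distance, to its nearest center, and lies in $[0,1]$.

Optimal centers can be taken inside the ball. Moving them to the net increases the cost of each point by at most $2/n$. The best option at time $t$ thus costs at most $\mathrm{OPT}_t+2$, and Theorem 5.2 gives the claim. ∎
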